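\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\Prox}{Prox}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\begin{document}
\title{Domains and ranges of subdifferentials: a sandwich theorem in Hilbert spaces and prescribed pairs in $\RR^n$}
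\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
In a Hilbert space, every $F_\sigma$ set lying between the subdifferential domain and the effective domain of a proper lower semicontinuous convex function is itself a subdifferential domain. In $\RR^n$ we determine all pairs (domain, range) of subdifferentials, and they are the same as for maximally monotone operators. In every infinite-dimensional Hilbert space, by contrast, some maximally monotone operator has a range that is the range of no subdifferential.
\end{abstract}

\section{Introduction}
It has been known since Minty and Rockafellar \cite{minty,Rockvirtual} that the domain and the range of a maximally monotone operator on $\RR^n$ are nearly convex. They need not be convex, even for subdifferentials \cite[page 218]{Rock70}. These sets matter in optimization. For example, the range of the Douglas--Rachford operator is described in \cite{bhm} through both the domains and the ranges of the two operators involved.

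Moffat, Moursi and Wang \cite{mmw} took up the converse problem of realizing a given set. They realized open convex sets, closed convex sets and intervals as subdifferential domains. Their main construction \cite[Theorem 7.7]{mmw} realizes every planar polyhedral set with nonempty interior after its edges are removed and its vertices are kept. They asked whether all convex or nearly convex sets can be realized, and how the ranges of subdifferentials differ from those of maximally monotone operators. The later work known to us has other aims, such as optimization with nearly convex data \cite{thieu} or continuous convex extensions with prescribed subgradients \cite{azagra}.

This paper goes beyond \cite[Theorem 7.7]{mmw} in three ways.
\begin{enumerate}
\item In any Hilbert space, if $g$ is proper, lower semicontinuous and convex, then every $F_\sigma$ set $D$ with $\dom\partial g\subseteq D\subseteq\dom g$ is a subdifferential domain (Theorem~\ref{t:sandwich}). This covers all nonempty $\sigma$-compact nearly convex sets, with no interiority assumption.
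\item In $\RR^n$, we prescribe the domain and the range \emph{simultaneously}, under conditions that are necessary and sufficient (Theorem~\ref{t:pairs}). Subdifferentials and maximally monotone operators give the same pairs.
\item The two classes of operators have the same ranges if and only if the Hilbert space is finite-dimensional (Corollary~\ref{c:gap}).
\end{enumerate}

Section~\ref{s:pre} collects notation and auxiliary results. Sections~\ref{s:sandwich}, \ref{s:pairs} and~\ref{s:gap} prove (i), (ii) and (iii), respectively. Section~\ref{s:open} lists what remains open.

\section{Preliminaries}\label{s:pre}
\subsection{Notation and terminology}
Throughout, $\HH\ne\{0\}$ is a real Hilbert space, not necessarily separable, and $\Gamma_0(\HH)$ is the class of proper lower semicontinuous convex functions on $\HH$. A \emph{subdifferential domain} is a set $\dom\partial f$ with $f\in\Gamma_0(\HH)$. A set $D$ is \emph{nearly convex} if $C\subseteq D\subseteq\cl C$ for some convex $C$, and it is $F_\sigma$ if it is a countable union of closed sets.

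We write $B(x,r)$ for a closed ball. For a set $C$, we write $d_C$, $\sigma_C$ and $\rho_C$ for its distance, support and gauge functions, $\rec C$ for its recession cone, $C^\ominus$ for its polar cone, and $\ri C$ for its interior relative to its closed affine hull. We often use the implication
\begin{equation}\label{e:touch}
f\le g,\quad f(x)=g(x)\quad\Longrightarrow\quad\partial f(x)\subseteq\partial g(x).
\end{equation}

\subsection{Auxiliary results on convex functions}
\begin{fact}[see \cite{BC,Zal}]\label{f:convex}
Let $f,g\in\Gamma_0(\HH)$.
\begin{enumerate}
\item $f$ is continuous and subdifferentiable on $\inte\dom f$, the set $\dom\partial f$ is dense in $\dom f$, and $\partial f$ is maximally monotone with inverse $\partial f^*$.
\item (Sum rule.) If $g$ is finite everywhere, then $\partial(f+g)=\partial f+\partial g$.
\item (Max rule.) At a point where finitely many convex functions are finite and continuous, the subdifferential of their maximum is the convex hull of the subdifferentials of the active ones.
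\item $\Prox_f=(\operatorname{Id}+\partial f)^{-1}$ is a nonexpansive map of $\HH$ onto $\dom\partial f$. The point $\Prox_fw$ is the unique minimizer of $f+\frac12\|\cdot\|^2-\scal w\cdot$. As a function of $w$, the minimum value has gradient $-\Prox_fw$.
\end{enumerate}
\end{fact}

The following chain rule is standard, and we include its short proof.

\begin{lemma}\label{l:chain}
Let $g\in\Gamma_0(\HH)$, and let $\Phi:\HH\times\RR\to\RR$ be continuous, convex, and nondecreasing in its second variable. Define a convex function by $f(y):=\Phi(y,g(y))$ on $\dom g$ and $f:=+\infty$ elsewhere. If $x\in\dom g$ and $\Phi(x,t)<\Phi(x,g(x))$ for some $t<g(x)$, then
\[
\partial f(x)=\{v+su\mid (v,s)\in\partial\Phi(x,g(x)),\ u\in\partial g(x)\}.
\]
In particular, $\partial f(x)\neq\varnothing$ if and only if $\partial g(x)\ne\varnothing$.
\end{lemma}
\begin{proof}
The assumption forces $s>0$ for all $(v,s)\in\partial\Phi(x,g(x))$. We have $w\in\partial f(x)$ exactly when $(x,g(x))$ minimizes $\Phi(y,t)-\scal wy$ on the epigraph of $g$. By the sum rule, this means that some $(v,s)\in\partial\Phi(x,g(x))$ satisfies $\scal{v-w}{y-x}+s(t-g(x))\ge0$ on the epigraph. Equivalently, $(w-v)/s\in\partial g(x)$.
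\end{proof}

\subsection{Auxiliary results on monotone operators}
\begin{fact}[{see \cite[Chapters 20 and 21]{BC} and \cite[Theorem 12.41]{RW}}]\label{f:mono}
Let $A:\HH\rightrightarrows\HH$ be monotone.
\begin{enumerate}
\item (Minty.) $A$ is maximally monotone if and only if $\ran(\operatorname{Id}+A)=\HH$.
\item If $\ran A\subseteq B(0,r)$, then $A$ has a maximally monotone extension with range in $B(0,r)$, and such an extension has domain $\HH$.
\item If $A$ is maximally monotone, then its graph is sequentially closed for the strong$\times$weak topology. If also $\dim\HH<\infty$, then $\dom A$ and $\ran A$ are nearly convex.
\end{enumerate}
\end{fact}

\begin{remark}\label{r:Fsigma}
If $A$ is maximally monotone, then each set $\{x\mid Ax\cap B(0,k)\ne\varnothing\}$ is closed, by (iii) and weak compactness. This gives the familiar fact that $\dom A$ and $\ran A=\dom A^{-1}$ are $F_\sigma$.
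\end{remark}

\section{Characterizations of subdifferential domains}\label{s:sandwich}
The constructions in \cite{mmw} add functions, which intersects their subdifferential domains. We need countable unions instead. We adjoin one closed set at a time, while keeping the proximal mapping fixed on larger and larger balls.

\subsection{Adjoining one closed set}
Put $b(x):=\sqrt{1+\|x\|^2}-1$. Then $0\le b\le\|\cdot\|$, the function $b$ is $1$-Lipschitz and strongly convex on every ball, and $\nabla b(x)$ is a positive multiple of $x$. Call $p$ \emph{admissible} if
\[
p=g+\tau b,\qquad\text{where }\ 0<\tau\le1,\quad g\in\Gamma_0(\HH),\quad g\ge g(0)=0.
\]

\begin{lemma}\label{l:step}
Let $p$ be admissible, let $r>0$, and let $F$ be a nonempty closed bounded set on which $p$ is bounded. Then there is an admissible $\tilde p\le p$ such that:
\begin{enumerate}
\item $\Prox_{\tilde p}=\Prox_p$ on $B(0,r)$.
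\item $F\subseteq\Prox_{\tilde p}(B(0,r'))$ for some $r'>0$.
\item $\dom\partial\tilde p\subseteq F\cup\dom\partial p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $p=g+\tau b$ as above. Let $\ell:=\inf_y(g(y)+r\|\cdot-y\|)$ be the Pasch--Hausdorff envelope of $g$. It is convex and nonnegative, and it is the largest $r$-Lipschitz minorant of $g$. Take $c>\sup_Fg$, and for $j\ge1$ set
\[
U_j:=\{x\mid d_F(x)\ge1/j\},\qquad \psi_j:=c\min\{1,j^2d_{U_j}^2\}.
\]
Then $\psi_j\ge0$, $\psi_j=c$ on $F$, and $\psi_j=0$ on $U_j$.

As observed by Asplund \cite{asplund}, $\|\cdot\|^2-d_{U_j}^2$ is a supremum of affine functions. Hence $cj^2\|\cdot\|^2-\psi_j$ is a maximum of two convex functions. For large $M_j>0$, the function $M_jb-\psi_j$ is therefore convex on an open ball containing the support of $\psi_j$. Off that support it equals $M_jb$. So it is locally convex, and hence convex, on $\HH$.

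Choose $\varepsilon_j>0$ with $\sum_j\varepsilon_j\le1$ and $\sum_j\varepsilon_jM_j\le\tau/2$, and define
\begin{equation}\label{e:Phi}
\Phi(x,t):=\tfrac\tau2b(x)+\ell(x)+\sum_j\varepsilon_j\max\{0,\ t-\ell(x)-\psi_j(x)\}.
\end{equation}
The $j$th term lies between $0$ and $\varepsilon_j|t|$, so $\Phi$ is continuous. It is nondecreasing in $t$. It is convex because
\[
\Phi=\Big(\tfrac\tau2-\sum_j\varepsilon_jM_j\Big)b+\Big(1-\sum_j\varepsilon_j\Big)\ell
+\sum_j\varepsilon_j\max\{\ell+M_jb,\ t+M_jb-\psi_j\}.
\]
Let $\tilde g:=\Phi(\cdot,g(\cdot))$ as in Lemma~\ref{l:chain}, and let $\tilde p:=\tilde g+\frac\tau2b$. By \eqref{e:Phi}, $\tilde g$ is a sum of nonnegative lower semicontinuous functions, and
\begin{equation}\label{e:between}
\ell+\tau b\le\tilde p\le p,\qquad \tilde p=\ell+\tau b\ \text{ on }F.
\end{equation}
In particular, $\tilde p$ is admissible.

(i): Let $\|z\|\le r$ and $x=\Prox_pz$. Then $z=x+\tau\nabla b(x)+u$ with $u\in\partial g(x)$. Since $\scal ux\ge g(x)-g(0)\ge0$, we have $\|u\|\le\|z\|\le r$. Thus $g(x)+\scal u{\cdot-x}\le\ell\le g$, so $\ell(x)=g(x)$ and $u\in\partial\ell(x)$. Now \eqref{e:between} and \eqref{e:touch} give $z-x\in\partial\tilde p(x)$.

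(ii): By \eqref{e:between} and \eqref{e:touch}, $\tilde p$ has a subgradient of norm at most $r+1$ at every point of the bounded set $F$.

(iii): Let $x\in\dom\partial\tilde p\setminus F$. By the sum rule, $\partial\tilde g(x)\ne\varnothing$, and it suffices to show that $\partial g(x)\ne\varnothing$. If $g(x)=\ell(x)$, this follows from \eqref{e:touch}. Otherwise choose $j$ with $x\in U_j$. Then $g(x)-\ell(x)-\psi_j(x)>0$, so $\Phi(x,t)<\Phi(x,g(x))$ for $t<g(x)$. Apply Lemma~\ref{l:chain}.
\end{proof}

\subsection{The sandwich theorem}
\begin{theorem}\label{t:sandwich}
For $D\subseteq\HH$, the following are equivalent:
\begin{enumerate}
\item $D=\dom\partial f$ for some $f\in\Gamma_0(\HH)$.
\item $D=\ran\partial h$ for some $h\in\Gamma_0(\HH)$.
\item $D$ is $F_\sigma$, and $\dom\partial g\subseteq D\subseteq\dom g$ for some $g\in\Gamma_0(\HH)$.
\end{enumerate}
If $g\ge g(0)=0$ in \textup{(iii)}, then $f$ can be chosen with $0\le f\le g+\|\cdot\|$.
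\end{theorem}
\begin{proof}
Conjugation gives (i)$\Leftrightarrow$(ii), and Remark~\ref{r:Fsigma} gives (i)$\Rightarrow$(iii).

(iii)$\Rightarrow$(i): After a translation and the subtraction of an affine function, we may assume that $g\ge g(0)=0$. By intersecting with balls and sublevel sets, write $D=\bigcup_{m\ge1}F_m$, where each $F_m$ is nonempty, closed and bounded, and $g$ is bounded on $F_m$.

Put $p_0:=g+b$ and $r_1:=1$. Given an admissible $p_{m-1}\le p_0$ and $r_m$, apply Lemma~\ref{l:step} to $(p_{m-1},r_m,F_m)$ and call the result $p_m$. Then choose $r_{m+1}\ge r_m+1$ such that $F_m\subseteq\Prox_{p_m}(B(0,r_{m+1}))$. By Lemma~\ref{l:step}(i), there is a map $T:\HH\to\HH$ that equals $\Prox_{p_m}$ on $B(0,r_{m+1})$ for every $m$. Its range contains every $F_m$. By Lemma~\ref{l:step}(iii) and induction, $\dom\partial p_m\subseteq D$ for every $m$. Hence $\ran T=D$.

The functions $p_m$ decrease to a convex function $p\ge0$. Let $f$ be its lower semicontinuous hull. Then $f\in\Gamma_0(\HH)$ and $0\le f\le g+b$. Fix $z\in\HH$ and let $x:=Tz$. For large $m$ we have $p_m\ge p_m(x)+\scal{z-x}{\cdot-x}$. Therefore $p(x)+\scal{z-x}{\cdot-x}$ minorizes $p$, and hence $f$. Since $f(x)\le p(x)$, it follows that $z-x\in\partial f(x)$. Thus $\Prox_f=T$, and $\dom\partial f=\ran T=D$.
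\end{proof}

\begin{example}
On $\ell^2$, the function $g=\|\cdot\|_1$ is subdifferentiable exactly on the set $c_{00}$ of finitely supported sequences. Hence every $F_\sigma$ subset $D$ of $\ell^2$ with $c_{00}\subseteq D\subseteq\ell^1$ is a subdifferential domain. The Dirichlet integral on $L^2(\RR^d)$ gives the same conclusion for the $F_\sigma$ subsets of $L^2(\RR^d)$ lying between the Sobolev spaces $H^2(\RR^d)$ and $H^1(\RR^d)$.
\end{example}

\subsection{Nearly convex sets in Hilbert spaces}
A geometric condition guarantees that the auxiliary function $g$ exists.

\begin{definition}
A set $D\subseteq\HH$ is \emph{nearly convex with a rate} if there are nonempty closed convex sets $C_1\subseteq C_2\subseteq\cdots\subseteq D$ and positive numbers $\varepsilon_k\to0$ such that $\sup_kd_{C_k}(x)/\varepsilon_k<\infty$ for each $x\in D$.
\end{definition}

\begin{theorem}\label{t:rate}
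Let $D\subseteq\HH$ be nearly convex with a rate. Then $D$ is a subdifferential domain if and only if it is the domain of a maximally monotone operator, if and only if it is $F_\sigma$.
\end{theorem}
\begin{proof}
By Remark~\ref{r:Fsigma} and Theorem~\ref{t:sandwich}, it suffices to find $g\in\Gamma_0(\HH)$ with $\dom\partial g\subseteq D\subseteq\dom g$. Pass to a subsequence so that $\varepsilon_k\le4^{-k}$, and put $g:=\sum_{k\ge1}3^kd_{C_k}$. Then $g\in\Gamma_0(\HH)$ and $D\subseteq\dom g$.

Let $u\in\partial g(x)$, and let $y$ be the projection of $x$ onto $C_m$. Since $d_{C_k}(y)=0$ for $k\ge m$,
\[
\|u\|\,\|x-y\|\ge g(x)-g(y)\ge\Big(3^m-\sum_{k<m}3^k\Big)\|x-y\|\ge\tfrac123^m\|x-y\|.
\]
For large $m$ this forces $x=y\in C_m\subseteq D$.
\end{proof}

\begin{corollary}\label{c:classes}
A nonempty set $D\subseteq\HH$ is a subdifferential domain in each of the following cases:
\begin{enumerate}
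\item $D$ is nearly convex and $\sigma$-compact.
\item $D$ is $F_\sigma$, and $C\subseteq D\subseteq\cl C$ for a convex set $C$ with $\ri C\ne\varnothing$.
\item $D$ is the union of an increasing sequence of closed convex sets.
\end{enumerate}
\end{corollary}
\begin{proof}
We apply Theorem~\ref{t:rate} with $\varepsilon_k=1/k$. (i): Let $C\subseteq D$ be convex and dense in $D$, and let $D$ be the increasing union of compact sets $K_k$. Choose increasing polytopes $C_k\subseteq C$ with $d_{C_k}\le1/k$ on $K_k$. (ii): Take $x_0\in\ri C$ and $C_k:=x_0+(1-1/k)(\cl C-x_0)\subseteq C$. (iii): Use the given sets.
\end{proof}

\begin{remark}
The planar sets of \cite[Theorem 7.7]{mmw} fall under both (i) and (ii). The $F_\sigma$ condition cannot be dropped: a closed disc with a countable dense subset of its boundary circle removed is convex, but by Baire's theorem it is not $F_\sigma$.
\end{remark}

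\section{Pairs of nearly convex sets as domains and ranges}\label{s:pairs}
The domain and the range of one operator are not independent; for instance, they cannot both be bounded. The next theorem lists all the constraints between them.

\begin{theorem}\label{t:pairs}
For $D,R\subseteq\RR^n$, the following are equivalent:
\begin{enumerate}
\item $D=\dom\partial f$ and $R=\ran\partial f$ for some $f\in\Gamma_0(\RR^n)$.
\item $D=\dom A$ and $R=\ran A$ for some maximally monotone $A$.
\item $D$ and $R$ are nonempty nearly convex $F_\sigma$ sets, and
\begin{equation}\label{e:compat}
(\rec\cl D)^\ominus\subseteq\rec\cl R,\qquad D+(R-R)^\perp=D,\qquad R+(D-D)^\perp=R.
\end{equation}
\end{enumerate}
\end{theorem}

The necessity of (iii) follows from standard arguments, and the content of the theorem is its sufficiency. We first realize the interiors of the two sets, and then adjust their boundaries one after the other.

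\subsection{Sets with nonempty interior}
In this subsection, $D$ and $R$ satisfy (iii), $C:=\cl D$, $K:=\cl R$, and $0\in\inte C\cap\inte K$. By near convexity, $\inte C\subseteq D$ and $\inte K\subseteq R$. Taking polars in \eqref{e:compat} gives $(\rec K)^\ominus\subseteq\rec C$, so the setting is symmetric. Put $C_m:=C\cap B(0,m)$ and $K_m:=K\cap B(0,m)$.

For $h\in\Gamma_0(\RR^n)$ and $a\ge0$, we have
\begin{equation}\label{e:growth}
h\le1+a\|\cdot\|\ \text{ on }C\quad\Longrightarrow\quad\ran\partial h\subseteq B(0,a)+\rec K.
\end{equation}
Indeed, every $u\in\ran\partial h$ satisfies $\scal ud\le a\|d\|$ for $d\in\rec C$. So the projection of $u$ onto $\rec C$ has norm at most $a$, and the remainder lies in $(\rec C)^\ominus\subseteq\rec K$.

We use the barrier
\[
\beta:=1-\sqrt{1-\rho_C}\ \text{ on }C,\qquad \beta:=+\infty\ \text{ elsewhere}.
\]
It is a bounded variant of the one in \cite[Theorem 7.1]{mmw}, with the square root from Rockafellar's example. We have $\beta\in\Gamma_0(\RR^n)$ and $\beta(0)=0\le\beta\le1$ on $C$. At a boundary point $x$ of $C$, $\beta(tx)-\beta(x)=-\sqrt{1-t}$ for $0\le t\le1$. Hence $\dom\partial\beta=\inte C$.

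\begin{lemma}\label{l:majorants}
There are continuous functions $\varphi:C\to\RR$ and $\psi:K\to\RR$ with
\begin{equation}\label{e:young}
\varphi(x)+\psi(y)\ge\scal xy\qquad(x\in C,\ y\in K),
\end{equation}
convex functions $\chi_m:\RR^n\to\RR$, and compact convex sets $L_m\subseteq\inte K$ such that, for $m\ge1$,
\begin{equation}\label{e:chi}
\ran\partial\chi_m\subseteq L_m,\qquad \chi_m\le\varphi+\tfrac1m\ \text{ on }C,\qquad\chi_m\ge\varphi+\tfrac1{2m}\ \text{ on }C_m.
\end{equation}
The function $\psi$ has approximations of the same kind, with $C$ and $K$ interchanged.
\end{lemma}
\begin{proof}
Start from $\psi_0:=0$ and $K_0=\{0\}$, and take truncated conjugates alternately:
\[
\varphi_m(x):=\max_{y\in K_{m-1}}\big(\scal xy-\psi_{m-1}(y)\big),\qquad
\psi_m(y):=\max_{x\in C_m}\big(\scal xy-\varphi_m(x)\big).
\]
These are finite convex functions whose subgradients lie in $K_m$ and $C_m$, respectively. For $m\ge1$, the definitions give $\varphi_{m+1}\le\varphi_m$ on $C_m$ and $\psi_m\le\psi_{m-1}$ on $K_{m-1}$. These inequalities in turn give $\psi_{m+1}\ge\psi_m$ and $\varphi_{m+1}\ge\varphi_m$ on $\RR^n$. Also $\varphi_1=0$ and $\psi_1\ge0$.

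Consequently $\varphi:=\sup_m\varphi_m$ equals $\varphi_m$ on $C_m$, and $\psi:=\sup_m\psi_m$ equals $\psi_m$ on $K_m$. This proves continuity on $C$ and $K$, as well as \eqref{e:young}. Finally, take $\chi_m:=(1-\delta_m)\varphi_m+1/m$ and $L_m:=(1-\delta_m)K_m$ with $\delta_m>0$ small enough. Treat $\psi_m$ in the same way.
\end{proof}

\begin{lemma}\label{l:base}
There is $p\in\Gamma_0(\RR^n)$ with $\dom\partial p=\inte C$, $\ran\partial p=\inte K$, $p\le\varphi$ on $C$, and $p^*\le\psi+2$ on $K$.
\end{lemma}
\begin{proof}
Let $p:=\sup_m\chi_m+\beta-2$. By \eqref{e:chi}, $\varphi-2\le p\le\varphi$ on $C=\dom p$. So \eqref{e:young} gives $p^*\le\psi+2$ on $K$, and in particular $\inte K\subseteq\ran\partial p$.

Also by \eqref{e:chi}, $p=\max_{m\le2k}\chi_m+\beta-2$ on $B(0,k)$. The sum and max rules, together with \eqref{e:growth} for $\beta$, now yield $\dom\partial p=\inte C$ and $\ran\partial p\subseteq\inte K+\rec K=\inte K$.
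\end{proof}

The next lemma prescribes the domain without creating new points in the range.

\begin{lemma}\label{l:surgery}
Let $p\in\Gamma_0(\RR^n)$ satisfy $p\le\varphi$ on $C$ and $\inte K\subseteq\ran\partial p\subseteq K$. Let $Z\subseteq\inte C$ be closed in $\RR^n$. Then there is $\tilde p\in\Gamma_0(\RR^n)$ with
\[
\tilde p\ge p,\qquad\tilde p=p\ \text{ on }Z,\qquad\dom\partial\tilde p=D,\qquad\inte K\subseteq\ran\partial\tilde p\subseteq\ran\partial p.
\]
\end{lemma}
\begin{proof}
Theorem~\ref{t:sandwich} with $g=\beta$ gives $\kappa\in\Gamma_0(\RR^n)$ with $\dom\partial\kappa=D$ and $0\le\kappa\le1+\|\cdot\|$ on $C$. Necessarily $\dom\kappa=C$.

Choose $0<\varepsilon_m\le1/m$ with $L_m+B(0,2\varepsilon_m)\subseteq\inte K$. Since $p^*$ is bounded on this compact set, $p-\sigma_{L_m}-2\varepsilon_m\|\cdot\|$ is bounded below. Moreover $\chi_m\le\chi_m(0)+\sigma_{L_m}$. Hence there is a constant $c_m>0$ such that
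\[
\chi_m+\varepsilon_m\kappa-p\le c_m-\varepsilon_m\|\cdot\|\quad\text{on }C.
\]
On the compact set $Z\cap B(0,c_m/\varepsilon_m)$, the gauge $\rho_C$ is bounded by a number less than $1$. We can therefore choose $M_m\ge m$ so that
\[
\omega_m:=\chi_m+M_m(\rho_C-1)+\varepsilon_m\kappa
\]
satisfies $\omega_m\le p$ on $Z$. By the sum rule and \eqref{e:growth}, applied to $\rho_C$ and $\kappa$,
\begin{equation}\label{e:inside}
\ran\partial\omega_m\subseteq L_m+B(0,\varepsilon_m)+\rec K\subseteq\inte K.
\end{equation}
By \eqref{e:chi},
\begin{equation}\label{e:upper}
\omega_m\le\varphi+\frac{k+2}m+M_m(\rho_C-1)\quad\text{on }C_k.
\end{equation}

Define $\tilde p:=\max\{p,\sup_m\omega_m\}$. Then $\tilde p\in\Gamma_0(\RR^n)$, $\dom\tilde p=C$, and $\tilde p=p$ on $Z$. Since $\tilde p^*\le p^*$, we have $\inte K\subseteq\ran\partial\tilde p$. It remains to examine $\partial\tilde p(x)$ for $x\in C$.

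\emph{Case 1: $x\in\inte C$.} Here $\partial\tilde p(x)\ne\varnothing$. By \eqref{e:upper} and $M_m\to\infty$, near $x$ the function $\tilde p$ is the maximum of $p$ and finitely many $\omega_m$. All of them are continuous at $x$. Since $\partial p(x)\subseteq K$, the max rule and \eqref{e:inside} give $\partial\tilde p(x)\subseteq\partial p(x)\cup\inte K\subseteq\ran\partial p$.

\emph{Case 2: $x\in C\setminus\inte C$.} Fix an integer $k>\|x\|$. Since $\rho_C(x)=1$, \eqref{e:chi} shows that $\omega_k\ge\varphi+1/(4k)$ near $x$ in $C$. There $\omega_k$ dominates $p$, and by \eqref{e:upper} it dominates every $\omega_m$ with $m\ge N:=4k(k+2)$. Thus $\tilde p=\Phi(\cdot,\kappa(\cdot))$ near $x$, where
\[
\Phi(y,t):=\max_{m\le N}\big(\chi_m(y)+M_m(\rho_C(y)-1)+\varepsilon_mt\big)
\]
is strictly increasing in $t$. By Lemma~\ref{l:chain}, $\partial\tilde p(x)\ne\varnothing$ if and only if $x\in D$. By the same lemma and the max rule, each element of $\partial\tilde p(x)$ is a convex combination of elements of the sets $\partial\omega_m(x)$. It therefore lies in $\inte K$.
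\end{proof}

\begin{lemma}\label{l:solid}
There is $f\in\Gamma_0(\RR^n)$ with $\dom\partial f=D$ and $\ran\partial f=R$.
\end{lemma}
\begin{proof}
Take $p$ from Lemma~\ref{l:base}, and put
\[
Z:=\{x\mid(\exists y\in\partial p(x))\ \|y\|\le\|x\|\},\qquad
Z':=\{y\mid(\exists x\in\partial p^*(y))\ \|x\|\le\|y\|\}.
\]
Both sets are closed because $\partial p$ has closed graph. Also $Z\subseteq\inte C$ and $Z'\subseteq\inte K$. Let $\tilde p$ be given by Lemma~\ref{l:surgery}. We claim that
\begin{equation}\label{e:protected}
\partial\tilde p(x)\subseteq Z'\qquad(x\in D\setminus\inte C).
\end{equation}
Let $y\in\partial\tilde p(x)$. Then $y\in\partial p(x')$ for some $x'$. If $y\notin Z'$, then $x'\in Z$, and
\[
p(x)-\scal xy\le\tilde p(x)-\scal xy\le\tilde p(x')-\scal{x'}y=p(x')-\scal{x'}y=\min\big(p-\scal\cdot y\big).
\]
This gives $x\in\dom\partial p=\inte C$, a contradiction. So \eqref{e:protected} holds.

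Now $\tilde p^*-2\le\psi$ on $K$, and $\ran\partial\tilde p^*=D$. Apply Lemma~\ref{l:surgery}, with the roles of $D$ and $R$ interchanged, to $\tilde p^*-2$ and $Z'$. We obtain $q\ge\tilde p^*-2$, with equality on $Z'$, such that $\dom\partial q=R$ and $\inte C\subseteq\ran\partial q\subseteq D$. If $x\in D\setminus\inte C$, pick $y\in\partial\tilde p(x)$. By \eqref{e:protected} and \eqref{e:touch}, $x\in\partial\tilde p^*(y)\subseteq\partial q(y)$. Hence $\ran\partial q=D$, and $f:=q^*$ has the required properties.
\end{proof}

\subsection{The general case}
\begin{proof}[Proof of Theorem~\ref{t:pairs}]
(i)$\Rightarrow$(ii): See Fact~\ref{f:convex}(i).

(ii)$\Rightarrow$(iii): By Fact~\ref{f:mono} and Remark~\ref{r:Fsigma}, only \eqref{e:compat} needs proof. Let $y\in Ax$. If $w\perp D-D$, then $(x,y+w)$ is monotonically related to the graph of $A$, so $y+w\in R$. This gives the last identity in \eqref{e:compat}, and the other one follows by passing to $A^{-1}$.

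Next let $\sigma_D(v)<\infty$. For $\varepsilon>0$, Minty's theorem gives $x_\varepsilon$ with $y+v-\varepsilon x_\varepsilon\in Ax_\varepsilon$. By monotonicity,
\[
\varepsilon\|x_\varepsilon\|^2\le\varepsilon\|x_\varepsilon\|\,\|x\|+\sigma_D(v)-\scal vx.
\]
Hence $\varepsilon x_\varepsilon\to0$ as $\varepsilon\downarrow0$, and $y+v\in\cl R$. Since $y\in R$ was arbitrary, $v\in\rec\cl R$. Such vectors $v$ are dense in $(\rec\cl D)^\ominus$ by \cite[Corollary 14.2.1]{Rock70}.

(iii)$\Rightarrow$(i): Both statements are invariant under independent translations of $D$ and $R$. So assume that $0\in\ri D\cap\ri R$. Put $M:=R^\perp$ and $L:=D^\perp$. By \eqref{e:compat}, $M\subseteq D$, and so $M\perp L$. Let $V:=(M+L)^\perp$. In $\RR^n=V\times M\times L$, the identities in \eqref{e:compat} give
\[
D=D_0\times M\times\{0\},\qquad R=R_0\times\{0\}\times L.
\]
Here $D_0$ and $R_0$ are nearly convex $F_\sigma$ neighbourhoods of $0$ in $V$, and $(\rec\cl D_0)^\ominus\subseteq\rec\cl R_0$ in $V$. Lemma~\ref{l:solid} provides $f_0\in\Gamma_0(V)$ realizing $(D_0,R_0)$; if $V=\{0\}$, take $f_0=0$. Set $f(v,m,l):=f_0(v)$ when $l=0$, and $f(v,m,l):=+\infty$ otherwise.
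\end{proof}

\begin{example}
Let $S,T\subseteq\RR$ be arbitrary $F_\sigma$ sets. By Theorem~\ref{t:pairs}, a single $f\in\Gamma_0(\RR^2)$ has
\[
\dom\partial f=\{x_1>0\}\cup(\{0\}\times S),\qquad\ran\partial f=\{y_1<0\}\cup(\{0\}\times T).
\]
\end{example}

\section{A maximally monotone operator whose domain is not a subdifferential domain}\label{s:gap}
We now show that the agreement between the two classes of operators ends in infinite dimensions. Our obstruction adds up second differences of a convex function along a dyadic tree. This is a known test for differences of convex functions; see Kalton, Konyagin and Vesel\'y \cite[Lemmas 2.3 and 2.4]{kkv}. We also use Spingarn's partial inverse \cite{spingarn}.

\subsection{Finite-dimensional blocks}
Fix $i\ge1$, and put
\[
N:=2^{6i},\qquad\delta:=2^{-4i},\qquad\alpha:=2^{-i},\qquad\eta:=\alpha\delta/2.
\]
Consider words $\sigma$ in the letters $+$ and $-$ of length at most $N$. Let $E_i$ be a Euclidean space with an orthonormal basis $(d_\sigma)$ indexed by the words of length less than $N$. Define
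\[
t_\varnothing:=0,\qquad u_\varnothing:=0,\qquad t_{\sigma\pm}:=t_\sigma\pm\delta d_\sigma,\qquad u_{\sigma\pm}:=\pm\alpha d_\sigma.
\]
Let $h_\sigma:=0$ if $\sigma$ has even length, and $h_\sigma:=\eta$ otherwise. All these objects depend on $i$, and
\begin{equation}\label{e:sizes}
\|t_\sigma\|\le\delta\sqrt N=2^{-i},\qquad N\eta=2^{i-1}.
\end{equation}

\begin{lemma}\label{l:block}
There is a maximally monotone operator $A_i$ on $E_i\times\RR$ such that:
\begin{enumerate}
\item $0\in A_i0$.
\item For each $x\in E_i$ there is $(u,z)\in B(0,2^{1-i})$ with $(u,0)\in A_i(x,z)$.
\item The set $S_i:=\{(x,z)\mid(\exists(u,s)\in A_i(x,z))\ |s|\le\frac12\}$ is closed, and $(t_\sigma,z)\in S_i$ implies $z=h_\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
By orthonormality, $\scal{u_\sigma}{t_\sigma-t_\tau}$ is $0$ if $\tau$ begins with $\sigma$, and is $\alpha\delta$ or $2\alpha\delta$ otherwise. Two distinct words cannot each begin with the other. So for $\sigma\ne\tau$ and $s,s'\in[-1,1]$,
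\[
\scal{u_\sigma-u_\tau}{t_\sigma-t_\tau}+(h_\sigma-h_\tau)(s-s')\ge\alpha\delta-2\eta=0.
\]
For $\sigma=\tau$ the left side vanishes. Thus the map $(t_\sigma,s)\mapsto(u_\sigma,h_\sigma)$, defined for $|s|\le1$, is monotone. By Fact~\ref{f:mono}(ii), it has a maximally monotone extension $G$ with full domain and with range in $B(0,2\alpha)$. Define the partial inverse $A_i$ by
\[
(u,s)\in A_i(x,z)\quad\Longleftrightarrow\quad(u,z)\in G(x,s).
\]
The exchange of $s$ and $z$ does not alter the monotonicity inequality, so $A_i$ is maximally monotone. Items (i) and (ii) are immediate.

The set $S_i$ is closed because $G$ has closed graph and bounded range. Finally, let $(u,z)\in G(t_\sigma,s)$ with $|s|\le\frac12$. Comparison with $(u_\sigma,h_\sigma)\in G(t_\sigma,\pm1)$ gives $(z-h_\sigma)(s\mp1)\ge0$ for both signs. Hence $z=h_\sigma$.
\end{proof}

\subsection{The example}
\begin{theorem}\label{t:gap}
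If $\HH$ is infinite-dimensional, then some maximally monotone operator on $\HH$ has a domain that is nearly convex and $F_\sigma$ but is not a subdifferential domain.
\end{theorem}
\begin{proof}
Let $X$ be the Hilbert sum of the spaces $E_i$, and suppose first that $\HH=X\times\ell^2$. For $(x,z),(u,s)\in\HH$, define
\[
(u,s)\in A(x,z)\quad\Longleftrightarrow\quad(u_i,s_i)\in A_i(x_i,z_i)\ \text{ for all }i.
\]
This operator is monotone. The resolvents of the $A_i$ are nonexpansive and fix $0$, so $\operatorname{Id}+A$ is onto. Thus $A$ is maximally monotone, and $D:=\dom A$ is $F_\sigma$.

Each set $\{0\}\cup\ri\dom A_i$ is a dense convex subset of $\dom A_i$. The finitely supported sequences with entries in these sets form a dense convex subset of $D$, so $D$ is nearly convex. Moreover:
\begin{itemize}
\item[(a)] For each $x\in X$ there is $z\in\ell^2$ with $(x,z)\in D$, by Lemma~\ref{l:block}(ii).
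\item[(b)] If $(x,z)\in D$, then $(x_i,z_i)\in S_i$ for all large $i$, since $s\in\ell^2$ implies $s_i\to0$.
\end{itemize}
Suppose that $D=\dom\partial f$ with $f\in\Gamma_0(\HH)$. We derive a contradiction in three steps.

\emph{Step 1: partial minimization.} By (a), $f(x,\cdot)\in\Gamma_0(\ell^2)$ for every $x$. So
\[
L(x,w):=\min_{z\in\ell^2}\big(f(x,z)+\tfrac12\|z\|^2-\scal wz\big)
\]
is finite on $X\times\ell^2$. By Fact~\ref{f:convex}(iv), the minimizer $z(x,w)$ is nonexpansive in $w$, and
\begin{equation}\label{e:grad}
\nabla_wL(x,w)=-z(x,w).
\end{equation}

The function $L(\cdot,w)$ is convex. It is also lower semicontinuous. Indeed, let $x^k\to x$ and $L(x^k,w)\le c$. The points $z(x^k,w)$ are bounded because $f$ has a continuous affine minorant. Passing to a weakly convergent subsequence gives $L(x,w)\le c$. Being finite, $L(\cdot,w)$ is therefore continuous and has a subgradient $u$ at any given $x$. Then $(u,w)$ is a subgradient of $(x',z')\mapsto f(x',z')+\frac12\|z'\|^2$ at $(x,z(x,w))$. The sum rule gives
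\begin{equation}\label{e:inD}
(x,z(x,w))\in\dom\partial f=D.
\end{equation}

Let $(e_i)$ be the unit vector basis of $\ell^2$. By \eqref{e:grad} and nonexpansiveness,
\[
|L(x,w+\lambda e_i)-L(x,w)+\lambda z_i(x,w)|\le\lambda^2/2.
\]
Hence $z_i(\cdot,w)$ is a uniform limit of continuous functions. As $z_i$ is $1$-Lipschitz in $w$, it is jointly continuous.

\emph{Step 2: Baire's theorem.} The sets
\[
\Omega_m:=\{(x,w)\mid(x_i,z_i(x,w))\in S_i\text{ for all }i\ge m\}
\]
are closed. By (b) and \eqref{e:inD}, they cover $X\times\ell^2$. So some $\Omega_m$ contains a set $B(\bar x,r)\times B(\bar w,r)$ with $r>0$, and we may take $\bar x$ finitely supported.

\emph{Step 3: climbing the tree.} Take $i\ge m$ so large that $\bar x_i=0$ and $2^{-i}\le r$. Regard the points $t_\sigma\in E_i$ as elements of $X$, and put $a_\sigma:=L(\bar x+t_\sigma,\bar w)$. By Step 2 and Lemma~\ref{l:block}(iii), $z_i(\bar x+t_\sigma,\bar w+\lambda e_i)=h_\sigma$ for $|\lambda|\le r$. Integrating \eqref{e:grad}, we get
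\[
L(\bar x+t_\sigma,\bar w+\lambda e_i)=a_\sigma-\lambda h_\sigma\qquad(|\lambda|\le r).
\]
If $\sigma$ has length less than $N$, then $t_\sigma$ is the midpoint of $t_{\sigma+}$ and $t_{\sigma-}$. Also $h_{\sigma+}=h_{\sigma-}$ and $|h_{\sigma+}-h_\sigma|=\eta$. Convexity of $L$ in its first variable, used for both $\lambda=r$ and $\lambda=-r$, yields
\[
\tfrac12(a_{\sigma+}+a_{\sigma-})\ge a_\sigma+r\eta.
\]
Starting from the empty word, choose the successor with the larger value $N$ times. By \eqref{e:sizes}, we reach a point $t\in X$ with
\[
\|t\|\le2^{-i},\qquad L(\bar x+t,\bar w)\ge L(\bar x,\bar w)+r2^{i-1}.
\]
Since $i$ can be arbitrarily large, this contradicts the continuity of $L(\cdot,\bar w)$ at $\bar x$.

Finally, a general infinite-dimensional $\HH$ can be written as $(X\times\ell^2)\times\HH'$. The product of $A$ with the normal cone operator of $\{0\}\subseteq\HH'$ is maximally monotone and has domain $D\times\{0\}$. If this set were $\dom\partial f$, then $\dom f$ would lie in $(X\times\ell^2)\times\{0\}$. The restriction of $f$ to that subspace would have subdifferential domain $D$, which is impossible.
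\end{proof}

\begin{corollary}\label{c:gap}
The following are equivalent:
\begin{enumerate}
\item $\HH$ is finite-dimensional.
\item The domain of every maximally monotone operator on $\HH$ is a subdifferential domain.
\item The range of every maximally monotone operator on $\HH$ is $\ran\partial f$ for some $f\in\Gamma_0(\HH)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorems~\ref{t:pairs} and~\ref{t:gap} give (i)$\Leftrightarrow$(ii). Taking inverses gives (ii)$\Leftrightarrow$(iii).
\end{proof}

\section{Discussion and open problems}\label{s:open}
Theorem~\ref{t:pairs} and Corollary~\ref{c:gap} answer the third question of \cite[Section 8]{mmw}. In $\RR^n$, subdifferentials cannot be distinguished from maximally monotone operators even by their domains and ranges taken together. In infinite dimensions the two families of ranges already differ. Theorem~\ref{t:gap} also shows that the rate in Theorem~\ref{t:rate} cannot be omitted, and that ``$\sigma$-compact'' cannot be weakened to ``$F_\sigma$'' in Corollary~\ref{c:classes}(i).

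Three questions remain.
\begin{enumerate}
\item The criterion in Theorem~\ref{t:sandwich} involves an auxiliary function $g$. Is there a purely geometric criterion valid for all subsets of a Hilbert space?
\item Can the domain in Theorem~\ref{t:gap} be convex?
\item Which pairs $(\dom\partial f,\ran\partial f)$ occur in infinite dimensions?
\end{enumerate}

\end{document}
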